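\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Af}{\mathbf A}
\newcommand{\Bf}{\mathbf B}
\newcommand{\Df}{\mathbf D}
\newcommand{\Ef}{\mathbf E}
\newcommand{\Ff}{\mathbf F}
\newcommand{\Gf}{\mathbf G}
\newcommand{\Hf}{\mathbf H}
\newcommand{\Id}{\mathbf I}
\newcommand{\Kf}{\mathbf K}
\newcommand{\Nf}{\mathbf N}
\newcommand{\Pf}{\mathbf P}
\newcommand{\Qf}{\mathbf Q}
\newcommand{\Sf}{\mathbf S}
\newcommand{\Uf}{\mathbf U}
\newcommand{\Xf}{\mathbf X}
\newcommand{\Yf}{\mathbf Y}
\newcommand{\Zf}{\mathbf Z}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
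\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}

\title[Sharp error estimates for Riccati feedback]{Riccati feedback for a parabolic coupled system: sharp error estimates and the limit of vanishing diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two coupled parabolic equations with constant coefficients and one localized interior control, and discretize in space the Riccati feedback that enforces a decay rate $\omega$. For linear finite elements on quasi-uniform meshes, under $H^2$-regularity, Akram, Mitra, Nataraj and Ramaswamy proved the orders $h^{2-\epsilon}$ for the feedback gain and $h^{1-\epsilon}$ for the control in $L^2(0,\infty;L^2(\Omega))$. Their constants depend on the diffusion coefficient $\beta>0$ of the uncontrolled equation. In the same setting, and for $L^2$ initial data, we show that both errors have exact order $h^2$, and that the computed feedback is optimal for the continuous system up to $O(h^4)$. For fixed $\beta>0$ this holds for every $\omega$. If $\omega$ is smaller than the damping coefficient of the uncontrolled equation, the upper bounds and the admissible mesh sizes are uniform for $\beta$ in any interval $[0,\overline\beta]$. This includes the parabolic--ODE system $\beta=0$, which is not stabilizable for any other $\omega$. In this range the error of the Riccati operator has exact order $h^2/(h^2+\beta)$. Thus, at $\beta=0$, the gains converge quadratically although the Riccati operators do not converge in norm.
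\end{abstract}

\maketitle

\noindent\textbf{2020 MSC:} 93D15, 49N10, 65M15, 65M60, 35B25\\
\textbf{Keywords.} Coupled parabolic equations, parabolic--ODE system, Riccati feedback, parameter-uniform error estimates

\section{Introduction}

\subsection{Model problem}
Let $\Omega\subset\mathbb R^n$ be bounded, open and connected, and let $\Oc\subset\Omega$ be open and non-empty. We study the system
\begin{equation}\label{eq:model}
\begin{aligned}
&y_t-\eta_0\Delta y+\nu_0y+\eta_1z=u\chi_\Oc&&\text{in }\Omega\times(0,\infty),\\
&z_t-\beta\Delta z+(\kappa+\nu_0)z-y=0&&\text{in }\Omega\times(0,\infty),\\
&y=0,\quad\beta z=0&&\text{on }\partial\Omega\times(0,\infty),\\
&y(0)=y_0,\quad z(0)=z_0&&\text{in }\Omega.
\end{aligned}
\end{equation}
The constants $\eta_0,\kappa>0$ and $\eta_1,\nu_0\in\mathbb R$ are fixed, while $\beta\ge0$ is a parameter. Small or zero values of $\beta$ are typical of linearized models of FitzHugh--Nagumo type. For $\beta=0$, eliminating $z$ gives a heat equation with memory.

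Let $\omega\ge0$ be the prescribed decay rate. We multiply the state and the control by $e^{\omega t}$ and keep their names. With $L=-\Delta$ under Dirichlet conditions, the pair $\Yf=(y,z)$ then solves
\begin{equation}\label{eq:abs}
\Yf'=\Af\Yf+\Bf u,\qquad\Yf(0)=\Yf_0=(y_0,z_0)
\end{equation}
in $\Hf=L^2(\Omega)^2$, with controls in $\Uf=L^2(\Omega)$. Here
\begin{equation}\label{eq:A}
\Af=\begin{pmatrix}-\eta_0L-a&-\eta_1\\1&-\beta L-b\end{pmatrix},\quad
\Bf u=\begin{pmatrix}u\chi_\Oc\\0\end{pmatrix},\quad
a=\nu_0-\omega,\quad b=\kappa+\nu_0-\omega.
\end{equation}
The domain of $\Af$ is $D(L)^2$ if $\beta>0$, and $D(L)\times L^2(\Omega)$ if $\beta=0$.

\begin{Definition}[stabilizability]
We call $(\Af,\Bf)$ stabilizable if $\Af-\Bf F$ generates an exponentially stable semigroup for some $F\in\Lc(\Hf,\Uf)$.
\end{Definition}

Such a feedback makes the solutions of \eqref{eq:model} decay faster than $e^{-\omega t}$. We ask how accurately a Galerkin method computes the Riccati feedback, and how this accuracy depends on $\beta$.

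\subsection{Literature survey}
The closest work is that of Akram, Mitra, Nataraj and Ramaswamy \cite{AMNR}. They treat \eqref{eq:model} for fixed $\beta>0$ (denoted there by $\beta_0$), a $C^2$ domain and linear finite elements. They prove stabilizability for every $\omega$, uniform stabilizability of the discrete systems, and the estimates in the middle column of Table \ref{tab} \cite[Theorems 2.1--2.4]{AMNR}. They mention the degenerate system $\beta=0$ as a subject for further study.

The approximation of parabolic regulators was studied by Banks and Kunisch \cite{BK}. Convergence rates for algebraic Riccati equations are developed by Lasiecka and Triggiani \cite[Chapter 4]{LT}, whose method is followed in \cite{AMNR}. Badra and Raymond \cite{BR} extend this theory to nonconforming schemes. For differential Riccati equations, Kroller and Kunisch \cite{KK} obtain the order $h^2|\log h|$ away from the initial time, and Hansen, Stillfjord and \AA berg \cite{HSA} add a time discretization. Estimates without the logarithm are known under additional assumptions on the data; see \cite[Remark 2.6]{HSA} and the work of Burns and Cheung \cite{BC}, which is set in spaces of compact operators. For second-order estimates of optimal controls on a finite horizon, with smoother initial data, see \cite{MV}.

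The rates in \cite{AMNR,LT,BR,HSA} rest on convergence of the discrete resolvents in operator norm. At $\beta=0$ the resolvent of $\Af$ is not compact. This hypothesis therefore fails for every finite dimensional scheme, and it cannot hold uniformly as $\beta\downarrow0$.

Riccati feedback for parabolic--ODE systems is studied in \cite{BrK,AM}, where a finite accumulation point of the spectrum limits the attainable decay. For heat equations with memory in the flux, Sistla, Akram, Mitra and Natarajan \cite{SAMN} and Sistla and Natarajan \cite{SN} show that sufficiently fine approximations yield stabilizing gains. We are not aware of an earlier convergence rate for the gain of \eqref{eq:model} at $\beta=0$, or of one that is uniform in $\beta$.

\subsection{Methodology and contributions}
We keep the scheme and the cost functional of \cite{AMNR}. Our standing hypothesis is the following.
\begin{itemize}
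\item[$(\mathcal H)$] $\beta$ ranges over a non-empty compact set $\Ic\subset[0,\infty)$, and either $0\notin\Ic$ or $\omega<\kappa+\nu_0$.
\end{itemize}
A single positive $\beta$ with arbitrary $\omega$ is the case of \cite{AMNR}. The restriction on $\omega$ when $0\in\Ic$ is necessary, by Theorem \ref{th:cont}(c). It still allows any finite number of unstable modes, as one sees by letting $\eta_1\to-\infty$.

The upper bounds are proved for every sufficiently accurate finite dimensional subspace of $H^1_0(\Omega)$, with no regularity of $\partial\Omega$. Table \ref{tab} displays them for linear elements on quasi-uniform meshes under $H^2$-regularity. All constants in its last column are independent of $\beta\in\Ic$. Theorem \ref{th:lower} shows that each of these orders is attained, in the second row at $t=0$. We also prove that the gain and the optimal control are Lipschitz continuous in $\beta\in\Ic$.

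\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Error in&\cite{AMNR}, fixed $\beta>0$&This paper, under $(\mathcal H)$\\
\hline
feedback gain&$h^{2-2\epsilon}$&$h^2$\\
control at time $t$&$h^{2-2\epsilon}t^{-1}e^{-\gamma t}$&$h^2e^{-\gamma t}$\\
control in $L^2(0,\infty;\Uf)$&$h^{1-\epsilon}$&$h^2$\\
Riccati operator&$h^{2-2\epsilon}$&$h^2/(h^2+\beta)$\\
state in $L^2(0,\infty;\Hf)$&$h^{1-\epsilon}$&$h/(h^2+\beta)^{1/2}$\\
cost of the computed feedback in \eqref{eq:abs}&not stated&$h^4$\\
\hline
\end{tabular}
\medskip
\caption{Orders of convergence for $\|\Yf_0\|\le1$.}\label{tab}
\end{table}

The proof has three parts. First, we measure the error of a function of $L$ after one application of $L^{-1}$. This weaker error is stable under products and inverses, and it is small uniformly in $\beta$. The calculus builds on the solution operator formalism of \cite{BSTW,Th}, and it can be read as a family of operator Lipschitz estimates in the sense of \cite{AP}.

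Second, we move the unstable spectrum by subtracting a multiple of $L^{-2}$ from $\Af$. The Riccati operator then equals an explicit function of $L$ plus the solution of a Lyapunov equation whose source has a factor $L^{-1}$ on each side.

Third, we solve the discrete Lyapunov equation with the same source. A projection of this kind appears in \cite{HSA}, where it costs a logarithm. Here the two factors $L^{-1}$ remove both the logarithm and the dependence on $\beta$. The projected operator has a small residual in the discrete Riccati equation, and a comparison of costs turns the residual into an error bound. Residual bounds for matrix Riccati equations are classical; see \cite{Sun}.

The argument uses that the coupling coefficients are constant and that the state weight is the identity. Time discretization is not considered.

\subsection{Organisation}
Section \ref{sec:main} states the results, and Section \ref{sec:cont} treats the continuous problem. Sections \ref{sec:approx}, \ref{sec:pert} and \ref{sec:disc} carry out the three parts just described. The upper bounds are completed in Section \ref{sec:err}, and the lower bounds are proved in Section \ref{sec:lower}.

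\subsection{Notations}
All spaces are complex. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner products and norms of $\Uf$ and $\Hf$, and $\|\cdot\|$ also for operator norms. The operator $L$ is defined by the form $\langle\nabla\cdot,\nabla\cdot\rangle$ on $H_0^1(\Omega)$. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\phi_k$, and $T:=L^{-1}$. Operators on $L^2(\Omega)$ act on $\Hf$ componentwise. An equation $\Af_1^*\Xf+\Xf\Af_2+\Ff=0$ means that
\[
\langle\Xf\xi,\Af_1\zeta\rangle+\langle\Xf\Af_2\xi,\zeta\rangle+\langle\Ff\xi,\zeta\rangle=0
\quad\text{for all }\xi\in D(\Af_2),\ \zeta\in D(\Af_1).
\]
Unless stated otherwise, positive constants $C,c,\delta_0,d_0$ depend only on $\Omega$, $\Oc$, $\eta_0$, $\eta_1$, $\kappa$, $\nu_0$, $\omega$, $\Ic$ and the number $\gamma$ fixed in \eqref{eq:gamma}. They do not depend on $\beta$, the Galerkin space, $t$ or $\Yf_0$.

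\section{Main results}\label{sec:main}
The cost functional for \eqref{eq:abs} is
\[
J(\Yf,u)=\int_0^\infty\big(\|\Yf(t)\|^2+\|u(t)\|^2\big)\,dt,
\]
and the associated Riccati equation is
\begin{equation}\label{eq:ARE}
\Af^*\Pf+\Pf\Af-\Pf\Bf\Bf^*\Pf+\Id=0,\qquad\Pf=\Pf^*\ge0,\quad\Pf\in\Lc(\Hf).
\end{equation}
The first theorem is a version of \cite[Theorem 2.1]{AMNR} that is uniform in $\beta$.

\begin{Theorem}[the continuous problem]\label{th:cont}
\leavevmode
\begin{itemize}
\item[(a)] Assume $(\mathcal H)$. For each $\beta\in\Ic$, equation \eqref{eq:ARE} has a unique solution, and $\|\Pf\|\le C$. With $\Kf:=\Bf^*\Pf$ and $\Sf(t):=e^{t(\Af-\Bf\Kf)}$, the unique minimizer of $J$ is
\[
\Yf^\sharp(t)=(y^\sharp(t),z^\sharp(t))=\Sf(t)\Yf_0,\qquad u^\sharp=-\Kf\Yf^\sharp,
\]
and the minimum is $\langle\Pf\Yf_0,\Yf_0\rangle$.
\item[(b)] Assume $(\mathcal H)$. The uniform decay rate
\[
\gamma_\Ic:=\sup\Big\{\gamma\in\mathbb R:\ \sup_{\beta\in\Ic,\ t\ge0}e^{\gamma t}\|\Sf(t)\|<\infty\Big\}
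\]
is positive. If $0\in\Ic$, then $\gamma_\Ic\le b$.
\item[(c)] If $\omega\ge\kappa+\nu_0$, then $(\Af,\Bf)$ is not stabilizable for $\beta=0$, and $\|\Pf\|\to\infty$ as $\beta\downarrow0$.
\end{itemize}
\end{Theorem}

For the remaining results we assume $(\mathcal H)$ and fix
\begin{equation}\label{eq:gamma}
\gamma\in(0,\gamma_\Ic),\qquad
b_*:=\begin{cases}b&\text{if }0\in\Ic,\\ \gamma+1&\text{if }0\notin\Ic.\end{cases}
\end{equation}
In both cases $b_*>\gamma$.

Let $V_h\subset H_0^1(\Omega)$ be any subspace of finite dimension $n_h\ge1$. Let $\pi_h$ be the $L^2$-orthogonal projection onto $V_h$, and let $\Hf_h=V_h^2$. Define $L_h$ on $V_h$ by $\langle L_hv,w\rangle=\langle\nabla v,\nabla w\rangle$, and set $T_h:=L_h^{-1}\pi_h$. We measure the accuracy of $V_h$ by
\begin{equation}\label{eq:delta}
\delta_h:=\|T-T_h\|=\sup_{\|f\|=1}\ \min_{v\in V_h}\|\nabla(Tf-v)\|^2\in(0,\lambda_1^{-1}].
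\end{equation}
The equality holds because $T_hf$ is the Ritz projection of $Tf$, so that $\langle(T-T_h)f,f\rangle=\|\nabla(T-T_h)f\|^2$. The main example is the following.
\begin{itemize}
\item[$(\mathcal F)$] The spaces $V_h$, $h\downarrow0$, consist of continuous piecewise affine functions on shape regular, quasi-uniform simplicial meshes of size $h$, and $\delta_h=O(h^2)$. The meshes cover $\Omega$, or subdomains that exhaust $\Omega$ and outside which the functions vanish.
\end{itemize}
By \eqref{eq:delta}, the bound $\delta_h=O(h^2)$ follows from $H^2$-regularity and the usual interpolation estimate. It thus holds in the setting of \cite{AMNR}, and also on convex polygons and polyhedra.

Let $\Af_h$ be the operator on $\Hf_h$ obtained from \eqref{eq:A} by replacing $L$ with $L_h$, and let $\Bf_h=\pi_h\Bf$. The discrete problem is to minimize $J$ subject to
\[
\Yf_h'=\Af_h\Yf_h+\Bf_hu_h,\qquad\Yf_h(0)=\pi_h\Yf_0.
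\]

\begin{Theorem}[uniform stabilizability of the discrete systems]\label{th:disc}
Assume $(\mathcal H)$ and \eqref{eq:gamma}. There is $\delta_0>0$ such that, for all $\beta\in\Ic$ and all $V_h$ with $\delta_h\le\delta_0$, the equation
\begin{equation}\label{eq:AREh}
\Af_h^*\Pf_h+\Pf_h\Af_h-\Pf_h\Bf_h\Bf_h^*\Pf_h+\Id=0,\qquad\Pf_h=\Pf_h^*\ge0\ \text{ on }\Hf_h,
\end{equation}
has a unique solution. Moreover, with $\Kf_h:=\Bf_h^*\Pf_h\pi_h$ and $\Sf_h(t):=e^{t(\Af_h-\Bf_h\Kf_h)}\pi_h$,
\[
\|\Pf_h\|\le C,\qquad\|\Sf_h(t)\|\le Ce^{-\gamma t}\quad(t\ge0).
\]
The discrete minimizer is $\Yf_h^\sharp=(y_h^\sharp,z_h^\sharp)=\Sf_h(\cdot)\Yf_0$, $u_h^\sharp=-\Kf_h\Yf_h^\sharp$.
\end{Theorem}

We take $\delta_0$ small enough for all the theorems below. The next two show that, up to $O(\delta_h)$, the errors of the feedback problem equal those of scalar equations without coupling or control. Set
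\[
\mathcal R_h:=(\beta L+b_*)^{-1}-(\beta L_h+b_*)^{-1}\pi_h,\qquad
\mathcal E_h(s):=e^{-sL}-e^{-sL_h}\pi_h\quad(s\ge0).
\]

\begin{Theorem}[error estimates for the gain, the Riccati operator and the cost]\label{th:P}
Assume $(\mathcal H)$ and \eqref{eq:gamma}. For $\beta\in\Ic$, $\delta_h\le\delta_0$ and $\Yf_0\in\Hf$, the following hold.
\begin{itemize}
\item[(a)] $\|\Kf-\Kf_h\|\le C\delta_h$.
\item[(b)] $\big\|\Pf-\Pf_h\pi_h-\tfrac12\diag(0,\mathcal R_h)\big\|\le C\delta_h$, and $\|\Pf-\Pf_h\pi_h\|\le C\dfrac{\delta_h}{\delta_h+\beta}$.
\item[(c)] $|J(\Yf^\sharp,u^\sharp)-J(\Yf_h^\sharp,u_h^\sharp)|\le C\delta_h\|y_0\|^2+C\dfrac{\delta_h}{\delta_h+\beta}\|z_0\|^2$.
\item[(d)] Let $\overline\Yf$ solve the continuous system \eqref{eq:abs} with the feedback $\overline u=-\Kf_h\overline\Yf$. Then $\|\overline\Yf(t)\|\le Ce^{-\gamma t}\|\Yf_0\|$ and
\[
0\le J(\overline\Yf,\overline u)-J(\Yf^\sharp,u^\sharp)\le C\delta_h^2\|\Yf_0\|^2.
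\]
\end{itemize}
\end{Theorem}

For $\beta=0$ we have $\mathcal R_h=(I-\pi_h)/b$. Hence $\|\Pf-\Pf_h\pi_h\|\to1/(2b)$ as $\delta_h\to0$, while (b) gives an explicit correction of $\Pf_h\pi_h$ that converges at the full rate.

\begin{Theorem}[error estimates for the controls and the states]\label{th:Y}
Assume $(\mathcal H)$ and \eqref{eq:gamma}. For $\beta\in\Ic$, $\delta_h\le\delta_0$, $\Yf_0\in\Hf$ and $t\ge0$, the following hold.
\begin{itemize}
\item[(a)] $\|u^\sharp(t)-u_h^\sharp(t)\|\le C\delta_he^{-\gamma t}\|\Yf_0\|$, and $\|u^\sharp-u_h^\sharp\|_{L^2(0,\infty;\Uf)}\le C\delta_h\|\Yf_0\|$.
\item[(b)] $\big\|\Yf^\sharp(t)-\Yf_h^\sharp(t)-e^{-b_*t}\big(\mathcal E_h(\eta_0t)y_0,\ \mathcal E_h(\beta t)z_0\big)\big\|\le C\delta_he^{-\gamma t}\|\Yf_0\|$.
\item[(c)] The components satisfy
\begin{align*}
\|y^\sharp(t)-y_h^\sharp(t)\|&\le Ce^{-\gamma t}\Big(\delta_h\|\Yf_0\|+\frac{\delta_h}{\delta_h+t}\|y_0\|\Big),\\
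\|z^\sharp(t)-z_h^\sharp(t)\|&\le Ce^{-\gamma t}\Big(\delta_h\|\Yf_0\|+\frac{\delta_h}{\delta_h+\beta t}\|z_0\|\Big).
\end{align*}
If $\Yf_0\in D(L)^2$, both errors are at most $C\delta_he^{-\gamma t}\|L\Yf_0\|$.
\item[(d)] $\|\Yf^\sharp-\Yf_h^\sharp\|_{L^2(0,\infty;\Hf)}\le C\Big(\dfrac{\delta_h}{\delta_h+\beta}\Big)^{1/2}\|\Yf_0\|$.
\end{itemize}
\end{Theorem}

\begin{Theorem}[dependence on the diffusion]\label{th:beta}
Assume $(\mathcal H)$ and \eqref{eq:gamma}, and indicate the diffusion coefficient by a superscript. For $\beta,\beta'\in\Ic$, $\Yf_0\in\Hf$ and $t\ge0$, we have $\|\Kf^\beta-\Kf^{\beta'}\|\le C|\beta-\beta'|$ and
\[
\|u^{\sharp,\beta}(t)-u^{\sharp,\beta'}(t)\|+\|y^{\sharp,\beta}(t)-y^{\sharp,\beta'}(t)\|\le C|\beta-\beta'|e^{-\gamma t}\|\Yf_0\|.
\]
\end{Theorem}

\begin{Theorem}[optimality of the orders]\label{th:lower}
Assume $(\mathcal H)$.
\begin{itemize}
\item[(a)] Let $\beta\in\Ic$, $\delta_h\le\delta_0$ and $\varepsilon_h:=n_h^{-2/n}$. Then
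\[
\|\Kf-\Kf_h\|\ge c\,\varepsilon_h,\qquad\|\Pf-\Pf_h\pi_h\|\ge c\,\frac{\varepsilon_h}{\varepsilon_h+\beta},
\]
\[
\sup_{\|\Yf_0\|=1}\|\Yf^\sharp-\Yf_h^\sharp\|_{L^2(0,\infty;\Hf)}\ge c\Big(\frac{\varepsilon_h}{\varepsilon_h+\beta}\Big)^{1/2}.
\]
\item[(b)] Assume also $(\mathcal F)$, and fix $\beta\in\Ic$. There is $\Yf_0\in C_c^\infty(\Omega)^2$, independent of $h$, such that
\[
\liminf_{h\downarrow0}h^{-2}\|u^\sharp-u_h^\sharp\|_{L^2(0,\infty;\Uf)}>0,\qquad
\liminf_{h\downarrow0}h^{-4}\big(J(\overline\Yf,\overline u)-J(\Yf^\sharp,u^\sharp)\big)>0.
\]
\end{itemize}
\end{Theorem}

Under $(\mathcal F)$ we have $\delta_h=O(h^2)$ and $n_h=O(h^{-n})$, so these lower bounds match the upper bounds.

\section{Continuous dynamics}\label{sec:cont}

\subsection{Preliminaries on the regulator problem}
The operator $\Af$ is the sum of $-\diag(\eta_0L,\beta L)$ and a constant matrix. It therefore generates a strongly continuous semigroup, and
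\begin{equation}\label{eq:quasi}
\Re\langle\Af\xi,\xi\rangle\le c_0\|\xi\|^2\qquad(\xi\in D(\Af))
\end{equation}
with $c_0>0$ independent of $\beta\ge0$. We shall use three standard facts. They are valid for any generator $\Af$ and bounded $\Bf$ on Hilbert spaces, and so also for $(\Af_h,\Bf_h)$.

\begin{Lemma}[regulator theory]\label{lem:LQ}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that every initial state admits a control of finite cost. Then \eqref{eq:ARE} has a unique solution, $\Af-\Bf\Bf^*\Pf$ is exponentially stable, and the feedback $u=-\Bf^*\Pf\Yf$ gives the unique minimizer of $J$. The minimum is $\langle\Pf\Yf_0,\Yf_0\rangle$.
\item[(b)] Let $\Af_1,\Af_2$ generate exponentially stable semigroups, and let $\Xf,\Ff$ be bounded. Then $\Af_1^*\Xf+\Xf\Af_2+\Ff=0$ if and only if $\Xf=\int_0^\infty e^{t\Af_1^*}\Ff e^{t\Af_2}\,dt$.
\item[(c)] Let $\Xf,\Qf$ be bounded and self-adjoint, with $\Af^*\Xf+\Xf\Af-\Xf\Bf\Bf^*\Xf+\Qf=0$. If $(\Yf,u)$ is generated by a bounded stabilizing feedback, then
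\[
\int_0^\infty\big(\langle\Qf\Yf,\Yf\rangle+\|u\|^2\big)\,dt=\langle\Xf\Yf_0,\Yf_0\rangle+\int_0^\infty\|u+\Bf^*\Xf\Yf\|^2\,dt.
\]
\end{itemize}
\end{Lemma}

For (a), see \cite[Part V, Chapter 1]{BDDM}; detectability is automatic because the whole state is observed. Parts (b) and (c) follow by differentiating the corresponding forms along trajectories that start in the domains of the generators, and then using density. Operator integrals are always taken in the strong sense.

\begin{Lemma}[decay from a bound on the cost]\label{lem:decay}
Let $\beta\ge0$, and let \eqref{eq:ARE} have a solution with $\|\Pf\|\le p$. Then $\|\Sf(t)\|\le Me^{-\gamma_1t}$, where $M,\gamma_1>0$ depend only on $p$ and $c_0$.
\end{Lemma}

\begin{proof}
Put $\varepsilon=1/(4(c_0+p))$ and $\Yf(t)=\Sf(t)\Yf_0$ with $\Yf_0\in D(\Af)$. The function $V=\langle(\Pf+\varepsilon)\Yf,\Yf\rangle$ satisfies $\varepsilon\|\Yf\|^2\le V\le(p+\varepsilon)\|\Yf\|^2$. By \eqref{eq:ARE} and \eqref{eq:quasi},
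\[
V'\le-\|\Yf\|^2+2\varepsilon(c_0+p)\|\Yf\|^2\le-\frac{V}{2(p+\varepsilon)}.
\]
Integration and density give the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:cont}}
\textbf{Step 1. Controls of uniformly bounded cost.}
By $(\mathcal H)$, there are $c>0$ and $\Lambda\ge\lambda_1$ such that
\[
\beta\lambda+b\ge2c,\qquad\eta_0\lambda+a\ge c+\frac{(1+|\eta_1|)^2}{4c}\qquad(\beta\in\Ic,\ \lambda>\Lambda).
\]
Let $\Hf_\Lambda=(\operatorname{span}\{\phi_k:\lambda_k\le\Lambda\})^2$. The orthogonal projection $\Pi_\Lambda$ onto this space commutes with $\Af$. Young's inequality gives
\begin{equation}\label{eq:high}
\Re\langle\Af\xi,\xi\rangle\le-c\|\xi\|^2\qquad(\xi\in D(\Af)\cap\Hf_\Lambda^\perp,\ \beta\in\Ic).
\end{equation}

Fix $\beta\in\Ic$, and suppose that $\xi=(\xi_1,\xi_2)\in\Hf_\Lambda$ satisfies $\Af^*\xi=\mu\xi$ and $\Bf^*\xi=0$. Then $\xi_1$ vanishes on $\Oc$. As a finite sum of eigenfunctions it is real analytic in the connected set $\Omega$, so $\xi_1=0$. The first row of the eigenvalue equation reads $-(\eta_0L+a)\xi_1+\xi_2=\mu\xi_1$, and hence $\xi_2=0$.

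By the finite dimensional Hautus test, some $F\in\Lc(\Hf_\Lambda,\Uf)$ makes $\Af-\Pi_\Lambda\Bf F$ stable on $\Hf_\Lambda$. This matrix depends continuously on $\beta$, so the same $F$ gives uniform exponential decay for nearby parameters. The control $u=-F\Pi_\Lambda\Yf$ and the component $\Pi_\Lambda\Yf$ thus have $L^2(0,\infty)$ norms at most $C\|\Yf_0\|$. By \eqref{eq:high}, the same is true of $(\Id-\Pi_\Lambda)\Yf$. Finitely many such neighbourhoods cover $\Ic$, so the minimal cost is at most $C\|\Yf_0\|^2$ throughout $\Ic$. Lemmas \ref{lem:LQ}(a) and \ref{lem:decay} now give (a) and $\gamma_\Ic>0$.

\medskip\noindent
\textbf{Step 2. An upper bound for the decay rate.}
Let $\beta_j\ge0$ tend to zero, and let $\Af_j$ be the corresponding operators. Suppose that $(F_j)$ is bounded in $\Lc(\Hf,\Uf)$ and that $\|e^{t(\Af_j-\Bf F_j)}\|\le Me^{-\gamma_1t}$ for all $j$ and $t$. We claim that $\gamma_1\le b$.

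Otherwise the operators $(\Af_j-\Bf F_j+b)^*$ have inverses of norm at most $M/(\gamma_1-b)$. For $\xi^k=(\phi_k/(\eta_0\lambda_k),\phi_k)$ we compute
\[
(\Af_j^*+b)\xi^k=\frac{1}{\eta_0\lambda_k}(\kappa\phi_k,-\eta_1\phi_k)-(0,\beta_j\lambda_k\phi_k),\qquad
\|\Bf^*\xi^k\|\le\frac1{\eta_0\lambda_k}.
\]
Thus $1\le\|\xi^k\|\le M'(\lambda_k^{-1}+\beta_j\lambda_k)$, with $M'$ independent of $j$ and $k$. Letting first $j\to\infty$ and then $k\to\infty$ gives a contradiction.

The choice $\beta_j=0$ completes (b) and proves the first assertion of (c). For $\beta>0$, the operator $\Pf$ exists by (a) with $\Ic=\{\beta\}$. If it were bounded along a sequence $\beta_j\downarrow0$, Lemma \ref{lem:decay} and the claim would give $b>0$. This proves the rest of (c).\qed

\section{Approximation of continuous dynamics}\label{sec:approx}
In Sections \ref{sec:approx}--\ref{sec:disc} we allow the two problems to have different diffusion coefficients, which will also yield Theorem \ref{th:beta}. The continuous operators are formed with $\beta\in\Ic$ and the discrete ones with $\beta'\in\Ic$. We put
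\[
d:=\delta_h+|\beta-\beta'|,
\]
and no constant depends on $\beta'$. We also fix $\gamma_0$ with $\gamma<\gamma_0<\min\{\gamma_\Ic,b_*\}$, so that
\begin{equation}\label{eq:Sdecay}
\|\Sf(t)\|\le Ce^{-\gamma_0t}.
\end{equation}

\subsection{Functions of the Laplacian and their approximation}
Let $\Sigma=\{re^{i\theta}:r\ge0,\ |\theta|\le3\pi/4\}$ and $c_1=\cos(3\pi/8)$. Taking the real part of $e^{-i\theta/2}(re^{i\theta}+s)$ shows that
\begin{equation}\label{eq:sector}
|w+s|\ge c_1(|w|+s)\qquad(w\in\Sigma,\ s\ge0).
\end{equation}
The following estimates are classical; compare \cite{BSTW,Th}.

\begin{Lemma}[scalar error estimates]\label{lem:scalar}
For $w\in\Sigma$ and $s\ge0$,
\[
\|(w+L)^{-1}-(w+L_h)^{-1}\pi_h\|\le C\delta_h,\qquad
\|\mathcal R_h\|\le\frac{C\delta_h}{\delta_h+\beta},\qquad
\|\mathcal E_h(s)\|\le\frac{C\delta_h}{\delta_h+s}.
\]
\end{Lemma}

\begin{proof}
The first difference equals
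\[
T(I+wT)^{-1}-T_h(I+wT_h)^{-1}=(I+wT)^{-1}(T-T_h)(I+wT_h)^{-1},
\]
and both inverses have norm at most $1/c_1$ by \eqref{eq:sector}. For $\beta>0$, the choice $w=b_*/\beta$ gives $\|\mathcal R_h\|\le C\delta_h/\beta$. For $s>0$, integration against $e^{ws}$ over $\partial\Sigma$ gives $\|\mathcal E_h(s)\|\le C\delta_h/s$. Combine these with $\|\mathcal R_h\|\le2/b_*$ and $\|\mathcal E_h(s)\|\le2$.
\end{proof}

By a \emph{symbol} we mean a function $g(\alpha,\lambda)$ on $\Ic\times[\lambda_1,\infty)$ with values in $\mathbb C^{2\times2}$. Scalars are identified with multiples of the identity matrix, and $\tau$ denotes the symbol $1/\lambda$. The spectra of $L$ and $L_h$ lie in $[\lambda_1,\infty)$. A bounded symbol therefore defines two operators on $\Hf$,
\[
[g]:=g(\beta,L),\qquad[g]_h:=g(\beta',L_h)\pi_h.
\]
Both maps preserve products and adjoints. Both operators have norm at most $\|g\|_\infty$, the supremum of the spectral norm of $g$. Note that $[\tau]=T$, $[\tau]_h=T_h$ and $[1]_h=\pi_h$.

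The difference $[g]-[g]_h$ need not be small, as $g=1$ shows. We work instead with the norm
\[
\tn g:=\|g\|_\infty+d^{-1}\big\|[\tau g]-[\tau g]_h\big\|.
\]

\begin{Lemma}[calculus of symbols]\label{lem:calc}
Let $f,g$ be bounded symbols.
\begin{itemize}
\item[(a)] Each of the operators
\[
[\tau g]-[\tau g]_h,\quad T([g]-[g]_h),\quad([g]-[g]_h)T,\quad([g]-[g]_h)T_h
\]
has norm at most $d\,\tn g$.
\item[(b)] $\tn{g^*}=\tn g$ and $\tn{fg}\le2\tn f\,\tn g$.
\item[(c)] If $g^{-1}$ exists and is bounded, then $\tn{g^{-1}}\le2\|g^{-1}\|_\infty+2\|g^{-1}\|_\infty^2\tn g$.
\item[(d)] A constant matrix $M$ satisfies $\tn M\le2\|M\|$. Also $\tn\tau\le C$, and $\tn{1/\alpha}\le C$ if $0\notin\Ic$. For $w\in\Sigma$ with $|w|\ge c_1(b_*-\gamma_0)$,
\[
\tn{(w+\eta_0\lambda)^{-1}}+\tn{(w+\alpha\lambda)^{-1}}\le C/|w|.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(a) The first operator has norm $d(\tn g-\|g\|_\infty)$. The others are obtained from it by subtracting $(T-T_h)[g]_h$, $[g]_h(T-T_h)$ and $[g](T-T_h)$, respectively.

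(b) The first assertion is clear. The second follows from (a) and
\[
[\tau fg]-[\tau fg]_h=[f]\big([\tau g]-[\tau g]_h\big)+([f]-[f]_h)T_h[g]_h.
\]

(c) For $f=g^{-1}$ we have $[f][g]=\Id$ and $[g]_h[f]_h=\pi_h$. Hence
\[
[\tau f]-[\tau f]_h=[f]\big((T-T_h)[g]_h-([g]-[g]_h)T_h\big)[f]_h+[f]T(I-\pi_h).
\]
Now use (a) and $T(I-\pi_h)=(T-T_h)(I-\pi_h)$.

(d) The first three bounds follow from the definition and from $\|T^2-T_h^2\|\le2\delta_h/\lambda_1$. Let $r=(w+\alpha\lambda)^{-1}$, so that $|r|\le1/(c_1|w|)$. We have
\[
\tau r=\frac1w\Big(\tau-\frac1{w/\alpha+\lambda}\Big)\quad(\alpha>0),\qquad\tau r=\frac\tau w\quad(\alpha=0).
\]
Since $w/\alpha\in\Sigma$, Lemma \ref{lem:scalar} gives, for every $\alpha\ge0$,
\[
\|Tr(\alpha,L)-T_hr(\alpha,L_h)\pi_h\|\le C\delta_h/|w|.
\]
The value $\alpha=\eta_0$ settles the first resolvent symbol. For the second, take $\alpha=\beta'$ and add the estimate
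\[
|\tau r(\beta,\lambda)-\tau r(\beta',\lambda)|=|\beta-\beta'|\,|r(\beta,\lambda)r(\beta',\lambda)|\le C|\beta-\beta'|/|w|.\qedhere
\]
\end{proof}

\subsection{A stable auxiliary system}
For $\sigma>0$ define
\[
q_1=\eta_0\lambda+a+\sigma\tau^2,\qquad q_2=\alpha\lambda+b+\sigma\tau^2.
\]
We fix $\sigma$ so large that, on $\Ic\times[\lambda_1,\infty)$,
\begin{equation}\label{eq:sigma}
q_1\ge b_*,\qquad q_2\ge b_*,\qquad c_1^2(q_1-\gamma_0)(b_*-\gamma_0)\ge2|\eta_1|.
\end{equation}
This is possible because $\inf_\lambda(s\lambda+\sigma\lambda^{-2})\to\infty$ as $\sigma\to\infty$, for each $s>0$. When $0\in\Ic$, the condition on $q_2$ holds automatically, since $b_*=b$. Introduce the symbols
\[
A^0=\begin{pmatrix}-q_1&-\eta_1\\1&-q_2\end{pmatrix},\qquad
A^\flat=-\diag(\eta_0\lambda+b_*,\ \alpha\lambda+b_*),\qquad e_1=\diag(1,0),
\]
and
\begin{gather*}
E(t)=e^{tA^0},\qquad E^\flat(t)=e^{tA^\flat},\qquad G(t)=E(t)(A^0)^{-1}e_1,\\
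P^0=\int_0^\infty E(t)^*E(t)\,dt,\qquad P^\flat=\tfrac12\diag\big(0,(\alpha\lambda+b_*)^{-1}\big).
\end{gather*}
The next proof shows in particular that $G$ and $P^0$ are well defined.

\begin{Proposition}[estimates for the auxiliary system]\label{pp:aux}
For all $t\ge0$,
\begin{gather}
\tn{E(t)}+\tn{E^\flat(t)}+\tn{\lambda(E(t)-E^\flat(t))}+\tn{\lambda G(t)}\le Ce^{-\gamma_0t},\label{eq:E}\\
\tn{P^\flat}+\tn{\lambda(P^0-P^\flat)}\le C.\label{eq:P0}
\end{gather}
\end{Proposition}

\begin{proof}
\textbf{Step 1. A pointwise resolvent bound.}
Let $\mu\in\Sigma-\gamma_0$. By \eqref{eq:sector} and \eqref{eq:sigma},
\[
|\mu+q_j|\ge c_1(|\mu+\gamma_0|+q_j-\gamma_0)\ge c(1+|\mu|),\qquad|\mu+q_1||\mu+q_2|\ge2|\eta_1|.
\]
The determinant $(\mu+q_1)(\mu+q_2)+\eta_1$ of $\mu-A^0$ thus has modulus at least $\frac12|\mu+q_1||\mu+q_2|$. By Cramer's rule, $R:=(\mu-A^0)^{-1}$ satisfies $\|R\|_\infty\le C/(1+|\mu|)$.

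\medskip\noindent
\textbf{Step 2. Resolvent bounds in the symbol norm.}
Write $R^\flat:=(\mu-A^\flat)^{-1}=\diag(r_1,r_2)$ and $w=\mu+b_*$. Then $w\in\Sigma$ and $|w|\ge c_1(|\mu+\gamma_0|+b_*-\gamma_0)$. We have $\eta_0\lambda r_1=1-wr_1$ and $\alpha\lambda r_2=1-wr_2$, so Lemma \ref{lem:calc} gives
\begin{equation}\label{eq:r}
\tn{r_1}+\tn{r_2}\le\frac C{1+|\mu|},\qquad\tn{\lambda r_1}\le C,\qquad\tn{(b_*-b)\lambda r_2}\le C.
\end{equation}
For the last bound, note that $b_*-b=0$ if $0\in\Ic$, and that $\tn{1/\alpha}\le C$ otherwise.

The symbol
\[
W:=A^0-A^\flat=\begin{pmatrix}b_*-a-\sigma\tau^2&-\eta_1\\1&b_*-b-\sigma\tau^2\end{pmatrix}
\]
satisfies $\tn W\le C$. The inverse of $1-R^\flat W$ is $1+RW$, which is uniformly bounded by Step 1. Lemma \ref{lem:calc}(c) therefore yields $\tn{1+RW}\le C$.

The entries of $\lambda R^\flat WR^\flat$ are $\lambda r_iW_{ij}r_j$. Three of them contain the factor $\lambda r_1$, and the fourth is $(b_*-b)\lambda r_2^2-\sigma\tau r_2^2$. By \eqref{eq:r}, $\tn{\lambda R^\flat WR^\flat}\le C/(1+|\mu|)$. From the identities
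\[
R=(1+RW)R^\flat,\qquad R-R^\flat=(1+RW)R^\flat WR^\flat
\]
we conclude that
\begin{equation}\label{eq:R}
\tn R+\tn{R^\flat}+\tn{\lambda(R-R^\flat)}\le\frac C{1+|\mu|},\qquad\tn{\lambda Re_1}\le C.
\end{equation}

\medskip\noindent
\textbf{Step 3. Integration.}
For $t>0$ let $\Gamma_t$ consist of the rays $-\gamma_0+re^{\pm3\pi i/4}$, $r\ge1/t$, and the arc $-\gamma_0+t^{-1}e^{i\theta}$, $|\theta|\le3\pi/4$, oriented upwards. Then
\[
E(t)=\frac1{2\pi i}\int_{\Gamma_t}e^{\mu t}R\,d\mu,\qquad
\int_{\Gamma_t}\frac{|e^{\mu t}|}{|\mu+\gamma_0|}\,|d\mu|\le Ce^{-\gamma_0t},
\]
and the same formula represents $E^\flat$ in terms of $R^\flat$. Thus \eqref{eq:R} bounds the first three terms of \eqref{eq:E}; the case $t=0$ is trivial. The fourth term is bounded by Lemma \ref{lem:calc}(b) and the last estimate in \eqref{eq:R} at $\mu=0$. Finally,
\[
P^0-P^\flat=\frac{e_1}{2(\eta_0\lambda+b_*)}+\int_0^\infty\big((E-E^\flat)^*E+(E^\flat)^*(E-E^\flat)\big)\,dt.
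\]
So \eqref{eq:P0} follows from \eqref{eq:E} and from \eqref{eq:r} at $\mu=0$.
\end{proof}

Set $\Af^0:=\Af-\sigma T^2$ and $\Af_h^0:=\Af_h-\sigma T_h^2$. Their semigroups are
\[
\Ef(t):=e^{t\Af^0}=[E(t)],\qquad\Ef_h(t):=e^{t\Af_h^0}\pi_h=[E(t)]_h.
\]
By \eqref{eq:E} and Lemma \ref{lem:calc}(a),
\begin{equation}\label{eq:EE}
\begin{gathered}
\|\Ef(t)\|+\|\Ef_h(t)\|\le Ce^{-\gamma_0t},\\
\|T(\Ef-\Ef_h)(t)\|+\|(\Ef-\Ef_h)(t)T\|\le Cd\,e^{-\gamma_0t}.
\end{gathered}
\end{equation}

\section{Feedback operator and perturbation results}\label{sec:pert}

\subsection{Structure of the Riccati operator}
To use \eqref{eq:EE} we need factors $T$ next to the error $\Ef-\Ef_h$. The following lemma supplies them, although $\Pf$ itself is not smoothing when $\beta=0$.

\begin{Lemma}[factorization]\label{lem:fact}
Let $\Ff:=\sigma(T^2\Pf+\Pf T^2)-\Kf^*\Kf$. Then
\begin{equation}\label{eq:Prep}
\Pf=[P^0]+\int_0^\infty\Ef(t)^*\Ff\,\Ef(t)\,dt.
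\end{equation}
Moreover, there are operators $\Xf,\wt\Kf,\wt\Ff$ of norm at most $C$ such that
\[
\Pf=[P^\flat]+T\Xf,\qquad\Kf=\wt\Kf T,\qquad\Ff=T\wt\Ff T.
\]
\end{Lemma}

\begin{proof}
Equation \eqref{eq:ARE} can be written as $(\Af^0)^*\Pf+\Pf\Af^0+\Id+\Ff=0$. Lemma \ref{lem:LQ}(b) gives \eqref{eq:Prep}, and shows that $\Zf:=\Pf-[P^0]$ solves $(\Af^0)^*\Zf+\Zf\Af^0+\Ff=0$. We replace the generator on the right by the closed-loop generator $\Af-\Bf\Kf=\Af^0+\sigma T^2-\Bf\Kf$. Since $\Ff=\sigma T^2\Pf+\Pf(\sigma T^2-\Bf\Kf)$, this gives
\[
(\Af^0)^*\Zf+\Zf(\Af-\Bf\Kf)+\sigma T^2\Pf+[P^0](\sigma T^2-\Bf\Kf)=0.
\]
Let $g=\lambda(P^0-P^\flat)$, which is bounded by \eqref{eq:P0}. The control acts only in the first equation, so $[P^\flat]\Bf=0$ and $[P^0]\Bf=T[g]\Bf$. The source in the last display therefore equals $T\Ff_1$, where
\[
\Ff_1=\sigma T(\Pf+[P^0])-[g]\Bf\Kf,\qquad\|\Ff_1\|\le C.
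\]
As $T$ commutes with $\Ef(t)^*$, Lemma \ref{lem:LQ}(b) yields $\Pf=[P^\flat]+T\Xf$ with
\[
\Xf=[g]+\int_0^\infty\Ef(t)^*\Ff_1\Sf(t)\,dt.
\]
By \eqref{eq:Sdecay} and \eqref{eq:EE}, $\|\Xf\|\le C$. Self-adjointness gives also $\Pf=[P^\flat]+\Xf^*T$. We may therefore take
\[
\wt\Kf=\Bf^*\Xf^*,\qquad\wt\Ff=\sigma\big(2[P^\flat]+T\Xf^*+\Xf T\big)-\wt\Kf^*\wt\Kf.\qedhere
\]
\end{proof}

\subsection{Uniform stability of perturbed discrete systems}

\begin{Proposition}[comparison of closed loops]\label{pp:loop}
Let $C_0>0$. There are $d_0,C>0$, depending also on $C_0$, with the following property. If $d\le d_0$ and $\wh\Kf\in\Lc(\Hf,\Uf)$ satisfies $\|\Kf-\wh\Kf\|\le C_0d$, then $\wh\Sf(t):=e^{t(\Af_h-\Bf_h\wh\Kf)}\pi_h$ satisfies, for $t\ge0$,
\begin{itemize}
\item[(a)] $\|\wh\Sf(t)\|\le Ce^{-\gamma t}$,
\item[(b)] $\|T(\Sf(t)-\wh\Sf(t))\|\le Cd\,e^{-\gamma t}$,
\item[(c)] $\big\|\Sf(t)-\wh\Sf(t)-\big([E^\flat(t)]-[E^\flat(t)]_h\big)\big\|\le Cd\,e^{-\gamma t}$.
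\end{itemize}
\end{Proposition}

\begin{proof}
\textbf{Step 1. The error equation.}
Put $\Nf=\sigma T^2-\Bf\Kf$ and $\wh\Nf=\sigma T_h^2-\Bf\wh\Kf$. By Lemma \ref{lem:fact} and the assumption,
\[
\Nf=\wt\Nf T\ \text{ with }\ \|\wt\Nf\|\le C,\qquad\|\Nf-\wh\Nf\|\le Cd,\qquad\|\wh\Nf\|\le C.
\]
Let $*$ denote convolution over $(0,t)$. Variation of constants gives
\begin{equation}\label{eq:duh}
\Sf=\Ef+\Ef*\Nf\Sf,\qquad\wh\Sf=\Ef_h+\Ef_h*\wh\Nf\wh\Sf.
\end{equation}
Hence $\Df:=\Sf-\wh\Sf$ solves $\Df=\varrho+\Ef*\Nf\Df$, where
\begin{equation}\label{eq:rho}
\varrho=(\Ef-\Ef_h)+(\Ef-\Ef_h)*\wh\Nf\wh\Sf+\Ef*(\Nf-\wh\Nf)\wh\Sf.
\end{equation}
By the first identity in \eqref{eq:duh}, $\varrho+\Sf*\Nf\varrho$ solves the same Volterra equation. Its solution is unique by Gronwall's lemma, so
\begin{equation}\label{eq:D}
\Df=\varrho+\Sf*\wt\Nf T\varrho.
\end{equation}

\medskip\noindent
\textbf{Step 2. Proof of (a) and (b).}
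The function $m(t)=1+\sup_{0\le s\le t}e^{\gamma s}\|\wh\Sf(s)\|$ is finite and nondecreasing. Since $\gamma<\gamma_0$, \eqref{eq:EE} and \eqref{eq:rho} give $\|T\varrho(t)\|\le Cd\,m(t)e^{-\gamma t}$. Now use \eqref{eq:D}, \eqref{eq:Sdecay} and the identity $\Nf\Sf-\wh\Nf\wh\Sf=\wt\Nf T\Df+(\Nf-\wh\Nf)\wh\Sf$. They yield
\begin{equation}\label{eq:boot}
\|(\Df-\varrho)(t)\|+\|T\Df(t)\|+\|(\Nf\Sf-\wh\Nf\wh\Sf)(t)\|\le Cd\,m(t)e^{-\gamma t}.
\end{equation}
In particular $\|\wh\Nf\wh\Sf(t)\|\le C(1+d\,m(t))e^{-\gamma t}$. The second identity in \eqref{eq:duh} then gives $m(t)\le C+Cd\,m(t)$. For small $d_0$ it follows that $m\le C$. This is (a), and (b) follows from \eqref{eq:boot}.

\medskip\noindent
\textbf{Step 3. Proof of (c).}
By \eqref{eq:rho} and \eqref{eq:boot}, up to an operator of norm at most $Cd\,e^{-\gamma t}$, the error $\Df$ equals
\begin{equation}\label{eq:three}
(\Ef-\Ef_h)+\sigma(\Ef-\Ef_h)*T^2\Sf-(\Ef-\Ef_h)*\Bf\Kf\Sf.
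\end{equation}
The first term differs from $[E^\flat]-[E^\flat]_h$ by at most $Cd\,e^{-\gamma_0t}$. To see this, apply Lemma \ref{lem:calc}(a) to the symbol $\lambda(E-E^\flat)$. The second term is at most $Cd\,e^{-\gamma t}$ by \eqref{eq:EE}.

In the third term we integrate by parts. Let $\xi\in\Hf$ and $v(t)=\Bf\Kf\Sf(t)\xi=\Bf\wt\Kf T\Sf(t)\xi$. By \eqref{eq:A}, $T(\Af-\Bf\Kf)$ extends to a bounded operator of norm at most $C$. Hence $v$ is continuously differentiable on $[0,\infty)$, and
\[
\|v(t)\|+\|v'(t)\|\le Ce^{-\gamma_0t}\|\xi\|.
\]
The operator $\Gf(t):=[G(t)]-[G(t)]_h$ has strong derivative $(\Ef-\Ef_h)(t)e_1$. By \eqref{eq:E} and Lemma \ref{lem:calc}(a), $\|\Gf(t)\|\le Cd\,e^{-\gamma_0t}$. Since $v=e_1v$,
\[
\int_0^t(\Ef-\Ef_h)(t-s)v(s)\,ds=\Gf(t)v(0)-\Gf(0)v(t)+\int_0^t\Gf(t-s)v'(s)\,ds.
\]
The right-hand side has norm at most $Cd\,e^{-\gamma t}\|\xi\|$. This bounds the last term of \eqref{eq:three} and proves (c).
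\end{proof}

\section{Stabilization of the approximate system and the discrete Riccati equation}\label{sec:disc}

\begin{Proposition}[comparison of Riccati operators]\label{pp:ric}
There is $d_0>0$ such that, for $d\le d_0$, the pair $(\Af_h,\Bf_h)$ is stabilizable, \eqref{eq:AREh} has a unique solution, and
\[
\big\|(\Pf-[P^\flat])-(\Pf_h\pi_h-[P^\flat]_h)\big\|\le Cd,\qquad\|\Kf-\Kf_h\|\le Cd.
\]
\end{Proposition}

\begin{proof}
\textbf{Step 1. An approximate solution.}
Guided by \eqref{eq:Prep}, define
\[
\wh\Pf:=[P^0]_h+\int_0^\infty\Ef_h(t)^*\Ff\,\Ef_h(t)\,dt,\qquad\wh\Kf:=\Bf^*\wh\Pf.
\]
The operator $\wh\Pf$ is self-adjoint, $\wh\Pf=\pi_h\wh\Pf\pi_h$, and $\|\wh\Pf\|\le C$. The factorization of $\Ff$ gives
\[
\Ef^*\Ff\Ef-\Ef_h^*\Ff\Ef_h=\big(T(\Ef-\Ef_h)\big)^*\wt\Ff T\Ef+\Ef_h^*T\wt\Ff\,T(\Ef-\Ef_h).
\]
By \eqref{eq:EE}, this has norm at most $Cd\,e^{-2\gamma_0t}$. By \eqref{eq:P0} and Lemma \ref{lem:calc}(a), we also have $\|[P^0-P^\flat]-[P^0-P^\flat]_h\|\le Cd$. Since $\Bf^*[P^\flat]=\Bf^*[P^\flat]_h=0$, we obtain
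\begin{equation}\label{eq:Phat}
\big\|(\Pf-[P^\flat])-(\wh\Pf-[P^\flat]_h)\big\|\le Cd,\qquad\|\Kf-\wh\Kf\|\le Cd.
\end{equation}
For small $d$, Proposition \ref{pp:loop}(a) shows that $\wh\Kf$ stabilizes $(\Af_h,\Bf_h)$. So $\Pf_h$ exists and is unique by Lemma \ref{lem:LQ}(a).

\medskip\noindent
\textbf{Step 2. The residual.}
Let $\wh\Ff:=\sigma(T_h^2\wh\Pf+\wh\Pf T_h^2)-\wh\Kf^*\wh\Kf$. We have
\begin{align*}
T^2\Pf-T_h^2\wh\Pf={}&\big([\tau^2P^\flat]-[\tau^2P^\flat]_h\big)+(T^2-T_h^2)(\Pf-[P^\flat])\\
&+T_h^2\big((\Pf-[P^\flat])-(\wh\Pf-[P^\flat]_h)\big).
\end{align*}
Each term has norm at most $Cd$; for the first, use $\tn{\tau P^\flat}\le C$. Taking adjoints and using \eqref{eq:Phat}, we get $\|\Ff-\wh\Ff\|\le Cd$.

By Lemma \ref{lem:LQ}(b), $(\Af_h^0)^*\wh\Pf+\wh\Pf\Af_h^0+\Id+\pi_h\Ff=0$ on $\Hf_h$. Equivalently,
\begin{equation}\label{eq:res}
\Af_h^*\wh\Pf+\wh\Pf\Af_h-\wh\Pf\Bf_h\Bf_h^*\wh\Pf+\Qf=0,\qquad\Qf:=\Id+\pi_h(\Ff-\wh\Ff)|_{\Hf_h}.
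\end{equation}
Here $\Qf$ is self-adjoint and $\theta:=\|\Qf-\Id\|\le Cd$. We decrease $d_0$ so that $\theta\le1/2$.

\medskip\noindent
\textbf{Step 3. Comparison of costs.}
Let $\xi\in\Hf_h$ be the initial state. Apply Lemma \ref{lem:LQ}(c) to \eqref{eq:res} and the optimal discrete pair. This gives
\[
\langle\wh\Pf\xi,\xi\rangle\le(1+\theta)\langle\Pf_h\xi,\xi\rangle.
\]
Apply it next to the pair $(\wh\Yf,\wh u)$ generated by the stabilizing feedback $\wh u=-\wh\Kf\wh\Yf$. The last integral in Lemma \ref{lem:LQ}(c) vanishes, so
\[
\langle\wh\Pf\xi,\xi\rangle\ge(1-\theta)J(\wh\Yf,\wh u)\ge(1-\theta)\langle\Pf_h\xi,\xi\rangle.
\]
Hence $\|\Pf_h\|\le2\|\wh\Pf\|\le C$ and $\|\Pf_h\pi_h-\wh\Pf\|\le\theta\|\Pf_h\|\le Cd$. Together with \eqref{eq:Phat} and $\Kf_h=\Bf^*\Pf_h\pi_h$, this proves the proposition.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:disc}.}
By Proposition \ref{pp:ric}, the gain $\wh\Kf=\Kf_h$ satisfies the hypothesis of Proposition \ref{pp:loop}. After a further decrease of $d_0$, conclusions (a)--(c) of that proposition therefore hold for $\wh\Sf=\Sf_h$ whenever $d\le d_0$. Take $\beta'=\beta$ and $\delta_0\le d_0$. The decay estimate is conclusion (a), the bound on $\Pf_h$ was obtained in Step 3, and Lemma \ref{lem:LQ}(a) identifies the minimizer.\qed

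\section{Error estimates}\label{sec:err}
In the first two proofs $\beta'=\beta$, so that $d=\delta_h$. Since $\delta_h$ and $\beta$ are bounded, we have $\delta_h\le C\delta_h/(\delta_h+\beta)$.

\medskip\noindent
\textbf{Proof of Theorem \ref{th:P}.}
We have $[P^\flat]-[P^\flat]_h=\frac12\diag(0,\mathcal R_h)$. Thus (a) and (b) follow from Proposition \ref{pp:ric} and Lemma \ref{lem:scalar}. Part (c) follows from the first estimate in (b) and Lemma \ref{lem:scalar}, because the difference of the costs is $\langle(\Pf-\Pf_h\pi_h)\Yf_0,\Yf_0\rangle$.

For (d), regard $\Af-\Bf\Kf_h$ as a bounded perturbation of $\Af-\Bf\Kf$. By (a), \eqref{eq:Sdecay} and Gronwall's lemma,
\[
\|e^{t(\Af-\Bf\Kf_h)}\|\le Ce^{-(\gamma_0-C\delta_h)t}\le Ce^{-\gamma t}
\]
if $\delta_0$ is small. Lemma \ref{lem:LQ}(c), with $\Xf=\Pf$ and $\Qf=\Id$, gives
\begin{equation}\label{eq:excess}
J(\overline\Yf,\overline u)-J(\Yf^\sharp,u^\sharp)=\int_0^\infty\|(\Kf-\Kf_h)\overline\Yf(t)\|^2\,dt.
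\end{equation}
By (a), the integral is at most $C\delta_h^2\|\Yf_0\|^2$.\qed

\medskip\noindent
\textbf{Proof of Theorem \ref{th:Y}.}
By Lemma \ref{lem:fact},
\begin{equation}\label{eq:u}
u_h^\sharp(t)-u^\sharp(t)=\wt\Kf\,T(\Sf(t)-\Sf_h(t))\Yf_0+(\Kf-\Kf_h)\Sf_h(t)\Yf_0.
\end{equation}
Propositions \ref{pp:loop}(a),(b) and \ref{pp:ric} bound the right-hand side by $Cd\,e^{-\gamma t}\|\Yf_0\|$, which gives (a). Part (b) is Proposition \ref{pp:loop}(c), since
\[
[E^\flat(t)]-[E^\flat(t)]_h=e^{-b_*t}\diag\big(\mathcal E_h(\eta_0t),\mathcal E_h(\beta t)\big).
\]
The two displayed estimates in (c) follow from (b) and Lemma \ref{lem:scalar}. If $\Yf_0\in D(L)^2$, write $\Yf_0=TL\Yf_0$ and use instead
\[
\|([E^\flat(t)]-[E^\flat(t)]_h)T\|\le C\delta_he^{-\gamma_0t},
\]
which follows from \eqref{eq:E} and Lemma \ref{lem:calc}(a). Finally, for $s\ge0$,
\[
\int_0^\infty e^{-2\gamma t}\Big(\frac{\delta_h}{\delta_h+st}\Big)^2dt\le\min\Big\{\frac1{2\gamma},\frac{\delta_h}s\Big\}\le\frac{C\delta_h}{\delta_h+s}.
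\]
With $s=1$ and $s=\beta$, this turns (c) into (d).\qed

\medskip\noindent
\textbf{Proof of Theorem \ref{th:beta}.}
If $|\beta-\beta'|>d_0/2$, the estimates follow from $\|\Kf\|\le C$ and \eqref{eq:Sdecay}. Otherwise take $V_h=\operatorname{span}\{\phi_1,\dots,\phi_N\}$, with $N$ so large that $\delta_h=1/\lambda_{N+1}\le d_0/2$. Compare the discrete problem with coefficient $\beta'$ to the continuous problem with coefficient $\beta$. Proposition \ref{pp:ric}, identity \eqref{eq:u} and the first row of Proposition \ref{pp:loop}(c) give $\|\Kf^\beta-\Kf_h\|\le Cd$ and
\[
\|u^{\sharp,\beta}(t)-u_h^\sharp(t)\|+\|y^{\sharp,\beta}(t)-y_h^\sharp(t)-e^{-b_*t}\mathcal E_h(\eta_0t)y_0\|\le Cd\,e^{-\gamma t}\|\Yf_0\|.
\]
The same estimates hold with $\beta'$ in place of $\beta$, with the same discrete quantities. Apply the triangle inequality and let $N\to\infty$.\qed

\section{Optimality of the estimates}\label{sec:lower}

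\begin{Lemma}[lower bounds for the cost]\label{lem:low}
For $\beta\in\Ic$ and $\Yf_0=(y_0,z_0)\in\Hf$,
\begin{gather*}
\langle\Pf\Yf_0,\Yf_0\rangle\ge c\,\langle(I+L)^{-1}y_0,y_0\rangle,\\
\langle\Pf\Yf_0,\Yf_0\rangle\ge\|\Yf^\sharp\|^2_{L^2(0,\infty;\Hf)}\ge c\,\langle(I+\beta L)^{-1}z_0,z_0\rangle.
\end{gather*}
\end{Lemma}

\begin{proof}
For $k\ge1$, let $y_k,z_k,u_k$ be the coefficients of $y^\sharp,z^\sharp,u^\sharp\chi_\Oc$ along $\phi_k$. They decay exponentially and satisfy
\[
y_k'=-(\eta_0\lambda_k+a)y_k-\eta_1z_k+u_k,\qquad z_k'=-(\beta\lambda_k+b)z_k+y_k.
\]
The identity $|f(0)|^2=-2\Re\int_0^\infty f'\overline f\,dt$ gives
\begin{align*}
|y_k(0)|^2&\le C(1+\lambda_k)\int_0^\infty(|y_k|^2+|z_k|^2+|u_k|^2)\,dt,\\
|z_k(0)|^2&\le C(1+\beta\lambda_k)\int_0^\infty(|y_k|^2+|z_k|^2)\,dt.
\end{align*}
Divide by $1+\lambda_k$ and $1+\beta\lambda_k$, respectively, and sum over $k$.
\end{proof}

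\noindent\textbf{Proof of Theorem \ref{th:lower}.}
(a) Fix an open cube in $\Oc$. Its first $n_h+1$ Dirichlet eigenfunctions, extended by zero, span a subspace of $H^1_0(\Omega)$ of dimension larger than $n_h$. This subspace contains a function $\phi$ with
\[
\|\phi\|=1,\qquad\pi_h\phi=0,\qquad\phi\chi_\Oc=\phi,\qquad\|\nabla\phi\|^2\le Cn_h^{2/n}=C/\varepsilon_h.
\]
By Jensen's inequality, for $s\ge0$,
\[
\langle(I+sL)^{-1}\phi,\phi\rangle\ge\frac1{1+s\|\nabla\phi\|^2}\ge c\,\frac{\varepsilon_h}{\varepsilon_h+s}.
\]
For $\Yf_0=(\phi,0)=\Bf\phi$ we have $\Kf_h\Yf_0=0$, whereas Lemma \ref{lem:low} gives $\langle\Kf\Yf_0,\phi\rangle=\langle\Pf\Yf_0,\Yf_0\rangle\ge c\,\varepsilon_h$. For $\Yf_0=(0,\phi)$ we have $\Pf_h\pi_h\Yf_0=0$ and $\Yf_h^\sharp=0$. The second line of Lemma \ref{lem:low} then gives the other two bounds.

\medskip\noindent
(b) In this part constants may depend on the mesh family and on the function $\psi$ chosen below. For $\xi\in\Hf$, let $p(\xi)$ be the first component of $\Pf\xi$. Then $\Kf\xi=p(\xi)\chi_\Oc$. By Lemma \ref{lem:fact}, the map $\xi\mapsto\Delta p(\xi)$ is bounded from $\Hf$ to $L^2(\Omega)$.

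Choose $\psi\in C_c^\infty(\Oc)\setminus\{0\}$ and $\Yf_0=(\Delta\psi,0)$. By Lemma \ref{lem:low},
\[
\langle\Delta p(\Yf_0),\psi\rangle=\langle\Pf\Yf_0,\Yf_0\rangle>0.
\]
By continuity of $\Yf^\sharp$, there is $t_0>0$ such that $\xi:=\int_0^{t_0}\Yf^\sharp\,dt$ satisfies $\ell:=|\langle\Delta p(\xi),\psi\rangle|>0$.

For each simplex $S$ of the mesh, let $x_S$ be the centre of its inscribed ball. Let $\vartheta_S\ge0$ be a rescaled copy of a fixed smooth bump, compactly supported in that ball, with $\int\vartheta_S=|S|$. Put $\psi_h=\sum_S\psi(x_S)\vartheta_S$. For small $h$ it belongs to $C_c^\infty(\Oc)$, and $(\mathcal F)$ gives
\[
\|\psi_h\|\le C,\qquad\|\Delta\psi_h\|\le Ch^{-2}.
\]
Testing against functions in $C_c(\Omega)$ shows that $\psi_h\rightharpoonup\psi$ in $L^2(\Omega)$. Each $v_h\in V_h$ is affine near the support of each bump, so $\langle v_h,\Delta\psi_h\rangle=0$. Consequently, for any $\xi_h\to\xi$ in $\Hf$ and any $v_h\in V_h$,
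\[
|\langle\Delta p(\xi_h),\psi_h\rangle|=|\langle\Kf\xi_h-v_h\chi_\Oc,\Delta\psi_h\rangle|\le Ch^{-2}\|\Kf\xi_h-v_h\chi_\Oc\|.
\]
The left-hand side tends to $\ell$. The range of $\Kf_h$ lies in $\{v_h\chi_\Oc:v_h\in V_h\}$, and so
\begin{equation}\label{eq:sat}
\liminf_{h\downarrow0}h^{-2}\|\Kf\xi_h-\Kf_h\zeta_h\|>0\qquad\text{for any }\xi_h\to\xi\text{ and any }\zeta_h\in\Hf.
\end{equation}

First take $\xi_h=\xi$ and $\zeta_h=\int_0^{t_0}\Yf_h^\sharp\,dt$. Then
\[
\|\Kf\xi_h-\Kf_h\zeta_h\|\le t_0^{1/2}\|u^\sharp-u_h^\sharp\|_{L^2(0,\infty;\Uf)},
\]
and \eqref{eq:sat} gives the first assertion. Next take $\xi_h=\zeta_h=\int_0^{t_0}\overline\Yf\,dt$. Since $\|\Kf-\Kf_h\|\to0$, we have $\overline\Yf\to\Yf^\sharp$ uniformly on $[0,t_0]$, and hence $\xi_h\to\xi$. By \eqref{eq:excess},
\[
\|(\Kf-\Kf_h)\xi_h\|^2\le t_0\big(J(\overline\Yf,\overline u)-J(\Yf^\sharp,u^\sharp)\big),
\]
and \eqref{eq:sat} gives the second assertion.\qed

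\end{document}
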